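\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\var}{\operatorname{var}}
\newcommand{\menge}[2]{\{{#1}~\big|~{#2}\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{On the finite convergence of the Douglas--Rachford algorithm
for a finite set and a polyhedron under local lemma conditions}
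\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We prove that the unmodified Douglas--Rachford algorithm, started at a
random point, solves large classes of constraint satisfaction problems in
few steps with high probability. It is applied to the finite set of
assignments and a linear relaxation of the constraints, in this order.
For the standard relaxation, $O(\log N)$ steps suffice for every problem
with $N$ variables and binary constraints in which each value conflicts
with at most $\Delta$ others and the domains have common size at least
$\max\{7\Delta,C\log^2N\}$. For any fixed arity and small codegrees, the
standard relaxation reaches the constant of the Lov\'asz local lemma.
After replicating values and grading the right-hand sides of the
relaxation, the algorithm solves every instance of the local lemma for
independent finite variables with rational probabilities. For $k$-SAT with
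boundedly many occurrences of each variable, this reaches the threshold of
NP-hardness asymptotically in $k$.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be nonempty closed subsets of a Euclidean space $X$, with
projectors $P_A$ and $P_B$. To
\begin{equation}
\boxed{\text{find a point in $A\cap B$,}}
\end{equation}
the Douglas--Rachford algorithm (DRA) for the ordered pair $(A,B)$ iterates
\begin{equation}\label{e:DRA}
\boxed{a_n\in P_Ax_n,\qquad b_n\in P_B(2a_n-x_n),\qquad
x_{n+1}=x_n-a_n+b_n.}
\end{equation}
Its convergence for convex sets goes back to Lions and Mercier \cite{LM79}.
Much of the later interest comes from problems in which a set is finite.
Experiments of Elser, Rankenburg and Thibault \cite{ERT07}, Gravel and Elser
\cite{GE08}, Arag\'on Artacho, Borwein and Tam \cite{ABT14}, and Arag\'on
Artacho and Campoy \cite{AC18} show that iterations of this type, started at
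random, satisfy Boolean formulas, colour graphs and complete puzzles. The
question of why they do so is raised, for instance, at the end of
\cite{AC18}.

The available theory covers rather different ground. Finite convergence
holds for an affine subspace and a polyhedron under Slater's condition
\cite{BDNP16}. For finite unions of convex sets \cite{BN14} and for Sudoku
\cite{TL20}, the behaviour near a fixed point is understood, but these
results do not say whether a fixed point is approached. Bauschke and Dao
\cite[Section~7]{BD17} proved finite convergence for an affine subspace or
a halfspace and a finite set meeting it, provided that $x_n-x_{n+1}\to0$.
They exhibited cycles when this hypothesis fails, and removed it when the
finite set lies on one side of the given hyperplane. Already a hyperplane
and two points produce intricate dynamics \cite{BDL19}. The result closest
to ours is due to Arag\'on Artacho, Borwein and Tam \cite{ABT16}: the DRA
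finds a solution in finitely many steps when $A$ is finite and $B$ is a
\emph{single} halfspace meeting $A$. With many halfspaces the problem
becomes NP-hard, so a polynomial bound needs an assumption on the instance.
A classical assumption, which limits only the local density of the
constraints, is that of the Lov\'asz local lemma \cite{EL75}.

\emph{We show that local lemma conditions force the randomly started DRA to
converge finitely, and we bound the number of steps.}

Consider $N$ variables with $q$ values each. The set $A$ consists of the
$0$--$1$ vectors of the assignments. The polyhedron $B$ is the unit cube cut
by one inequality for each forbidden combination of values. The starting
point is the only source of randomness, and each of the following statements
holds with probability close to one for every instance described.

\begin{itemize}
\item[\bf R1]
Let the constraints be binary, let each value conflict with at most $\Delta$
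others, and let $q\geq\max\{7\Delta,C\log^2N\}$. For the standard linear
relaxation and a uniform starting point in the unit cube, the DRA stops at a
solution after $O(\log N)$ steps (Theorem~\ref{t:binary}). When
$q=2\Delta-1$, there may be no solution.
\item[\bf R2]
Let each forbidden combination involve between $2$ and $k$ variables, with
$k$ fixed. Suppose that those involving any one variable have total
probability at most $1/(ek)$, and that a codegree parameter $\gamma\geq1/q$
is at most $c_k/\log^kN$. For the same relaxation and starting point, the
DRA stops at a solution after $O(N\log N)$ steps (Theorem~\ref{t:arity}).
\item[\bf R3]
Let the instance satisfy the general local lemma condition for independent
finite variables with rational probabilities. Replicate the values, grade
the right-hand sides of the inequalities, and start uniformly in a suitable
cube. Then the points $a_n$ follow the parallel resampling algorithm of
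Moser and Tardos \cite{MT10}, and the DRA inherits its bounds on the number
of steps (Theorem~\ref{t:LLL}). The method also solves $k$-SAT when each
variable occurs at most $2^{k+1}/(e(k+1))$ times, which is asymptotically
the best possible bound (Corollary~\ref{c:SAT}).
\item[\bf R4]
For starting points in a smaller cube, R1 and R2 persist in a product space
where the constraints are projected onto separately. There R2 holds also for
two finite sets (Theorem~\ref{t:product}).
\end{itemize}

The reason is that $x_0$ ranks the values of each variable, and the DRA
preserves the ranking of the values it has not yet tried. Values are demoted
only when they take part in a violation. The starting point therefore serves
as a supply of fresh samples. Alternating projections have no such memory:
for the standard relaxation they never leave the first assignment
(Remark~\ref{r:MAP}).

We know of no published bound of this kind for the DRA. The instances
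themselves can be solved efficiently by \cite{MT10}; what is new is that the
iteration \eqref{e:DRA} solves them. The $0$--$1$ encoding is customary
\cite{ERT07,AC18}, and pairing integer points with a linear relaxation is
familiar from the feasibility pump \cite{FGL05}. Our results do not cover
the formulations with a diagonal subspace used in \cite{GE08,AC18}.

Sections~\ref{s:aux} and~\ref{s:prices} fix the model and describe one step
of the DRA. Sections~\ref{s:binary}--\ref{s:product} prove R1--R4, and
Section~\ref{s:open} lists open problems. We write $\one_S$ for the
indicator vector of $S$, $\one$ for the all-ones vector, and
$y(S):=\sum_{v\in S}y(v)$. Vectors are compared coordinatewise. The letter
$t$ always denotes a positive integer.

\section{Auxiliary results}\label{s:aux}

Let $V$ be the disjoint union of \emph{domains} $V_1,\dots,V_N$, each with
$q$ \emph{values}. A \emph{partial assignment} is a set $S\subseteq V$
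containing at most one value from each domain. Its set of variables is
$\var S:=\menge{i}{S\cap V_i\neq\varnothing}$, and it is an
\emph{assignment} if $|S|=N$. Let $k\geq2$, and let $H$ be a nonempty finite
family of nonempty partial assignments of size at most $k$, called
\emph{edges}. An assignment $\sigma$ \emph{violates} the edges in
$H[\sigma]:=\menge{E\in H}{E\subseteq\sigma}$, and it is a \emph{solution}
if $H[\sigma]=\varnothing$.

Given numbers $\varepsilon_E\in\left]0,1\right]$, we work in $X=\RR^V$ with
\begin{equation}\label{e:AB}
\boxed{\begin{aligned}
A&:=\menge{\one_\sigma}{\text{$\sigma$ is an assignment}},\\
B&:=\menge{y\in[0,1]^V}{(\forall E\in H)\;\;y(E)\leq|E|-\varepsilon_E}.
\end{aligned}}
\end{equation}
For every choice of the $\varepsilon_E$, the points of $A\cap B$ are exactly
the indicator vectors of solutions. We call $B$ the \emph{standard
relaxation} when $\varepsilon_E=1$ and $|E|\geq2$ for all $E$.

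Ties in \eqref{e:DRA} are broken by a fixed rule; in $P_A$ we prefer the
lowest index in each domain. We write $a_n=\one_{\sigma_n}$ and say that the
DRA \emph{stops within $t$ steps} if $x_{t+1}=x_t$. In that case
$(x_n)_{n\geq t}$ is constant and $a_t=b_t\in A\cap B$.

\begin{remark}[Replication]\label{r:replicate}
Consider independent variables with finite domains and rational
probabilities, and let $q$ be any common multiple of the denominators.
Replace each value of probability $\alpha$ by $\alpha q$ copies, and forbid
all copies of each forbidden combination. This gives an instance of the
above form in which a uniform assignment induces the original distribution,
and every solution induces an original solution. In particular, $q$ can
always be made large.
\end{remark}

The \emph{prices} at step $n$ are the coordinates of $p_n:=\one-x_n$. The
point $x_0$ will be uniform on $[1-\eta,1]^V$ for some
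$\eta\in\left]0,1\right]$, so the initial prices are almost surely distinct.
Let $\pi_i(1),\dots,\pi_i(q)$ list $V_i$ by increasing initial price. We
regard $\pi$ as a table, whose \emph{cell} $(i,\ell)$ lies in \emph{row} $i$
at \emph{level} $\ell$. Given a threshold $\delta\in\left]0,\eta\right]$, a
value $v$ is \emph{cheap} if $p_0(v)\leq\delta$.

\begin{lemma}\label{l:table}
The following hold:
\begin{enumerate}
\item\label{l:table1}
If values are prescribed for $f$ distinct cells, at most $M<q$ of them in
any row, then $\pi$ takes these values with probability at most
$(q-M)^{-f}$.
\item\label{l:table2}
If $q\delta/\eta\geq8t$, then with probability at least $1-Ne^{-t}$ every
domain has more than $t$ cheap values.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:table1}: The rows are independent uniformly random orderings.
\ref{l:table2}: The number of cheap values in a domain is binomial with mean
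$\nu\geq8t$. By Chernoff's inequality, it is at most $\nu/2$ with
probability at most $e^{-\nu/8}$.
\end{proof}

\section{The evolution of prices}\label{s:prices}

Since $\|\one_\sigma-x\|^2=N-2x(\sigma)+\|x\|^2$, the projector $P_A$ selects
a value of least price in each domain. The other projection raises prices.

\begin{lemma}[One DRA step]\label{l:step}
Let $p=\one-x\in[0,1]^V$ and $\one_\sigma\in P_Ax$. Let $w$ be the unique
solution of
\begin{equation}\label{e:QP}
\text{minimize}\quad\sum_{v\in\sigma}\big(p(v)+w(v)\big)^2
\quad\text{subject to}\quad w\in\RR_+^\sigma,\quad
(\forall E\in H[\sigma])\;\;w(E)\geq\varepsilon_E,
\end{equation}
extended by zero to $V$. Then the following hold:
\begin{enumerate}
\item\label{l:step1}
$P_B(2\cdot\one_\sigma-x)=\one_\sigma-w$, so the next price vector is $p+w$.
\item\label{l:step2}
A feasible $w$ solves \eqref{e:QP} if and only if there are
$\lambda_E\geq0$, for $E\in H[\sigma]$, which vanish unless
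$w(E)=\varepsilon_E$ and satisfy
\begin{equation}\label{e:KKT}
(\forall v\in\sigma)\quad
p(v)+w(v)=\max\Big\{p(v),\sum_{E\in H[\sigma],\,v\in E}\lambda_E\Big\}.
\end{equation}
In particular, $w$ vanishes outside $\bigcup H[\sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:step1}: The reflected point has coordinates $1+p(v)$ on $\sigma$ and
$p(v)-1\leq0$ elsewhere. A point of $B$ remains in $B$ when a coordinate is
replaced by zero. Hence the projection is supported on $\sigma$ and has the
form $\one_\sigma-w$ with $w\in[0,1]^\sigma$. For such points, the inequality
of an edge $E\not\subseteq\sigma$ holds automatically, and that of
$E\subseteq\sigma$ reads $w(E)\geq\varepsilon_E$. Up to a constant, the
squared distance is the objective of \eqref{e:QP}. The restriction $w\leq1$
can be dropped, because truncation at $1$ preserves feasibility and does not
increase the objective.

\ref{l:step2}: These are the Karush--Kuhn--Tucker conditions of the convex
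quadratic program \eqref{e:QP}.
\end{proof}

\begin{lemma}\label{l:standard}
In Lemma~\ref{l:step}, let $B$ be the standard relaxation. Let $\delta>0$
and $L\geq1$ satisfy $(2L+1)\delta<1$ and $k\delta<1$. Suppose that each
$v\in\sigma$ has price at most $\delta$ and lies in at most $L$ violated
edges. Then $w(v)<1-\delta$ for all $v$, and so $p+w\in[0,1]^V$. Every
violated edge contains a value $v$ with $w(v)>\delta$, and if it has two
values, then both have this property.
\end{lemma}
\begin{proof}
Suppose that $w(v)\geq1-\delta$. Let $E\ni v$ have $\lambda_E>0$, and pick
$u\in E\smallsetminus\{v\}$. From $w(E)=1$ we get $w(u)\leq\delta$, and then
\eqref{e:KKT} at $u$ gives $\lambda_E\leq2\delta$. Now \eqref{e:KKT} at $v$
gives $1-\delta\leq2L\delta$, a contradiction. The last assertion follows
from $w(E)\geq1$, together with $1/k>\delta$ and $w<1-\delta$.
\end{proof}

\begin{remark}[Alternating projections]\label{r:MAP}
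Let $B$ be the standard relaxation, and apply both lemmas with
$x=\one_\sigma$ and small $\delta$. Then $P_B\one_\sigma$ is positive on
$\sigma$ and zero elsewhere. Thus $P_AP_B\one_\sigma=\one_\sigma$ for
\emph{every} assignment $\sigma$.
\end{remark}

Sections~\ref{s:binary} and~\ref{s:arity} use only the following property of
the prices.

\begin{definition}\label{d:discard}
A run of the DRA is \emph{$\delta$-discarding} if the following hold for
each $n$ such that $p_j\leq\delta$ on $\sigma_j$ for all $j\leq n$:
\begin{enumerate}
\item $p_{n+1}\geq p_n$, with equality outside $\bigcup H[\sigma_n]$;
\item\label{d:discard2}
every $E\in H[\sigma_n]$ contains a value $v$ with $p_{n+1}(v)>\delta$.
\end{enumerate}
It is \emph{fully $\delta$-discarding} if \ref{d:discard2} holds for all
$v\in E$.
\end{definition}

With $S$ ranging over the nonempty partial assignments, set
\begin{equation}\label{e:kappa}
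\kappa:=\max_S\sum_{E\in H,\,E\supseteq S}q^{-|E\smallsetminus S|}\geq1.
\end{equation}

\begin{proposition}\label{p:discard}
Let $B$ be the standard relaxation, let $x_0$ be uniform on $[0,1]^V$, and
suppose that $q\geq80\kappa(k+8)^{k-1}t^k$. Set $\delta:=8t/q$. Then, with
probability at least $1-9Nte^{-t}$, every domain has more than $t$ cheap
values and the run is $\delta$-discarding, fully so if $k=2$.
\end{proposition}
\begin{proof}
Set $L:=3\kappa((k+8)t)^{k-1}$. Then $L\geq k$ and $L\delta\leq3/10$, so
$(2L+1)\delta<1$ and $k\delta<1$.

Fix $v\in V$, and let $Y$ count the edges $E\ni v$ whose other values are
all cheap. Let $U\ni v$ be a set of at most $kt$ values. Sorting the edges
by $S=E\cap U$, with $|S|=j+1$, we find
\begin{equation}\label{e:moment}
\sum_{E\ni v}\delta^{|E\smallsetminus U|}
\leq\kappa\sum_{j=0}^{k-1}(kt)^j(8t)^{k-1-j}\leq L/3.
\end{equation}
The expectation of $Y^t$ is the sum of $\delta^{|E_1\cup\dots\cup E_t|-1}$
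over all $t$-tuples of edges through $v$. Summing over
$E_t,E_{t-1},\dots,E_1$ in turn and using \eqref{e:moment}, we bound it by
$(L/3)^t$. Hence $\Pr[Y>L]\leq e^{-t}$.

Now $Y$ is independent of $p_0(v)$, and $|V|\delta=8Nt$. So, except with
probability $8Nte^{-t}$, no value lies in more than $L$ edges consisting of
cheap values. Assume this. As long as $p_j\leq\delta$ on $\sigma_j$ for all
$j\leq n$, induction with Lemmas~\ref{l:step} and~\ref{l:standard} shows that
$p_0\leq p_n\leq\one$, that $\sigma_n$ consists of cheap values, and that
step $n$ satisfies Definition~\ref{d:discard}. Finally, apply
Lemma~\ref{l:table}\ref{l:table2}.
\end{proof}

\section{When the constraints are binary}\label{s:binary}

In this section,
\begin{equation}
\boxed{\text{$H$ is a graph on $V$ with maximum degree $\Delta$, and
$q\geq7\Delta$.}}
\end{equation}
Solutions are then the independent transversals of $H$. Graph colouring and
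list colouring are special cases.

For $n<q$, define assignments $\tau_n$ from the table $\pi$ as follows. Start
with $\tau_0:=\{\pi_1(1),\dots,\pi_N(1)\}$. Obtain $\tau_{n+1}$ from $\tau_n$
by replacing every value in $\bigcup H[\tau_n]$ with the next value in its
row. Overlapping violated edges are resampled together here, so this is not
a run of the Moser--Tardos algorithm for $H$. We group the replaced values
into stars, and then count witnesses as in \cite{MT10}, in the layered form
of Kolipaka and Szegedy \cite{KS11}.

\begin{lemma}\label{l:stars}
If $q\geq100t$, then $\tau_t$ is a solution with probability at least
$1-2N(8/9)^t$.
\end{lemma}
\begin{proof}
A \emph{star} is a partial assignment $S$ with $|S|\geq2$ in which one value
is adjacent to all the others. Its weight is
$\omega(S):=\frac98(q-t)^{-|S|}$. A given value lies in at most $\Delta$
stars of size $2$. For $r\geq2$, it lies in at most
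$\Delta^r/r!+\Delta^r/(r-1)!=(r+1)\Delta^r/r!$ stars of size $r+1$. With
$u:=2\Delta/(q-t)<0.29$, we obtain for every $i$
\begin{equation}\label{e:starsum}
\sum_{S\colon i\in\var S}2^{|S|}\omega(S)
\leq\frac98\cdot\frac{2q}{q-t}\,(1+u)(e^u-1)
\leq\frac98\cdot\frac{200}{99}\cdot0.435<1.
\end{equation}

A \emph{layer} is a family, possibly empty, of stars with disjoint variable
sets. A sequence of layers is \emph{linked} if every star outside the first
layer shares a variable with a star of the preceding layer. Its weight is
the product of the weights of its stars. For a set $U$ of variables, let
$f_h(U)$ be the total weight of the linked sequences of $h$ layers in which
every star of the first layer has a variable in $U$; set $f_0:=1$. We claim
that $f_h(U)\leq2^{|U|}$. Indeed, summing over the first layer $I$ and using
induction and \eqref{e:starsum},
\begin{equation}
f_{h+1}(U)\leq\sum_I\prod_{S\in I}2^{|S|}\omega(S)
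\leq\prod_{i\in U}\Big(1+\sum_{S\colon i\in\var S}2^{|S|}\omega(S)\Big)
\leq2^{|U|}.
\end{equation}

Suppose that $\tau_t$ is not a solution. Then no earlier $\tau_n$ is one. For
$n<t$, partition $\bigcup H[\tau_n]$ into a family $\cS_n$ of stars, using
the components of an inclusion-minimal edge cover. If $n\geq1$, every star
in $\cS_n$ shares a variable with a star in $\cS_{n-1}$. Otherwise it would
be contained in $\tau_{n-1}$, and its values would have been replaced.

Write $S\prec S'$ if $S\in\cS_n$ and $S'\in\cS_{n'}$ share a variable and
$n<n'$. Fix $S_0\in\cS_{t-1}$. Let $I_h$ consist of the stars $S$ for which
the longest chain $S\prec\dots\prec S_0$ exists and has $h$ links. By the
previous paragraph, $I_0,\dots,I_{t-1}$ are nonempty, and by construction
they form a linked sequence of layers.

If $S\in I_h$ meets $V_i$, then the stars meeting $V_i$ at earlier times are
precisely those meeting $V_i$ in $I_{h+1},\dots,I_{t-1}$. If there are $j$ of
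them, then $S\cap V_i=\{\pi_i(j+1)\}$. So the sequence of layers alone
determines the cell of each of its values. These cells are distinct, and at
most $t$ lie in any row. By Lemma~\ref{l:table}\ref{l:table1}, a given
sequence arises with probability at most $\prod_S(q-t)^{-|S|}$. This is at
most $(8/9)^t$ times its weight, since it has at least $t$ stars. The total
probability is therefore at most
$(8/9)^t\sum_if_t(\{i\})\leq2N(8/9)^t$.
\end{proof}

\begin{theorem}[Finite convergence for binary constraints]\label{t:binary}
Let $H$ be a graph with maximum degree $\Delta$, let $B$ be the standard
relaxation, and let $x_0$ be uniform on $[0,1]^V$. If
$q\geq\max\{7\Delta,800t^2\}$, then the DRA stops within $t$ steps with
probability at least $1-6N(8/9)^t$.
\end{theorem}
\begin{proof}
Here $k=2$ and $\kappa=1$, so Proposition~\ref{p:discard} applies. Assume its
conclusion. We show by induction on $n\leq t$ that $\sigma_n=\tau_n$, that
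the values below $\tau_n$ in the table have price greater than $\delta$, and
that all other values have their initial price. This is clear for $n=0$.
For $n\leq t$, the values of $\tau_n$ have level at most $t+1$ and are thus
cheap. Hence the two statements on prices make $\tau_n$ the unique cheapest
assignment, and full discarding carries them over to $n+1$.

If $\tau_t$ is a solution, it follows that $p_{t+1}=p_t$. By
Lemma~\ref{l:stars}, the probability of failure is at most
$9Nte^{-t}+2N(8/9)^t\leq6N(8/9)^t$.
\end{proof}

\begin{remark}
Replacing each value by $r$ copies multiplies both $q$ and $\Delta$ by $r$.
Hence every instance with $q\geq7\Delta$ and $N\geq2$ is solved, with
probability at least $1-1/N$, in $O(\log N)$ steps of the DRA in dimension
$O(N(q+\log^2N))$. The dependence on $\Delta$ is optimal up to the constant:
solutions always exist when $q\geq2\Delta$ \cite{Hax01}, but need not exist
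when $q=2\Delta-1$ \cite{ST06}.
\end{remark}

The probability of failure can be positive, however large $q$ is.

\begin{example}
Let $V_1=\{u_1,\dots,u_q\}$ and $V_2=\{v_1,\dots,v_q\}$, with edges
$\{u_j,v_j\}$, and let $B$ be the standard relaxation. Suppose that the
initial prices lie in $\left]0,1/4\right[$ and increase strictly with $j$ in
both domains. By Lemma~\ref{l:step}, the $j$th step sets the prices of $u_j$
and $v_j$ to the common value $(1+p_0(u_j)+p_0(v_j))/2$. Thus $x_q$ is
invariant under exchanging the two domains. The set $B$ and the lowest-index
rule respect this symmetry, so every $\sigma_n$ is an edge. The DRA never
stops on this open set of starting points.
\end{example}

\section{When the constraints have higher arity}\label{s:arity}

For $k\geq3$, the solution of \eqref{e:QP} may leave some values of a
violated edge untouched. It may also raise a price so little that the value
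is abandoned and later selected again. We therefore confine all discarding
runs at once to a small set of values. Set
\begin{equation}\label{e:gamma}
\gamma:=\max\Big\{\frac\kappa q,\;\max_{S,\;i\notin\var S}\;
\sum_{E\supseteq S,\;i\in\var E}q^{-|E\smallsetminus S|}\Big\}
\quad\text{and}\quad
\rho_k:=\frac{(k-1)^{k-1}}{k^k}>\frac1{ek},
\end{equation}
where $S$ ranges over the nonempty partial assignments. In this section, we
fix $\rho\in\left]0,\rho_k\right[$ and assume that
\begin{equation}\label{e:load}
\boxed{(\forall i)\quad\sum_{E\in H,\;i\in\var E}q^{-|E|}\leq\rho.}
\end{equation}
For $\rho=1/(ek)$, this is the usual local lemma condition for constraints of
arity $k$. The constant $\rho_k$ is the one given by its cluster expansion
refinement \cite{BFPS11}.

\begin{definition}
A set $Z\subseteq V$ is \emph{blocked} if it meets each row of $\pi$ in an
initial segment, and each of its values lies in an edge contained in $Z$. Let
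$s(v)$ be the least size of a blocked set containing $v$, or $+\infty$ if
there is none.
\end{definition}

It will be enough to exclude witnesses of intermediate size. A reduction of
this type also appears in \cite[Lemma~5.1]{MT10}.

\begin{lemma}\label{l:confine}
Suppose that no value satisfies $t\leq s(v)\leq kt$, that every domain has
more than $t$ cheap values, and that the run is $\delta$-discarding. Then the
DRA stops within $Nt$ steps.
\end{lemma}
\begin{proof}
Set $Z:=\menge{v}{s(v)<t}$. Along a row, $s$ is nondecreasing and
$s(\pi_i(\ell))\geq\ell$. So $Z$ meets row $i$ in an initial segment of
length less than $t$, and the next value $g_i$ is cheap. Set
$R:=Z\cup\{g_1,\dots,g_N\}$.

We claim that every edge $E\subseteq R$ lies in $Z$. For each value of $E$
above level $1$, the preceding value in its row belongs to $Z$, hence to a
blocked set of size less than $t$. The union of these sets with $E$ is
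blocked and has at most $k+k(t-1)=kt$ elements. Thus $s\leq kt$ on $E$, and
the hypothesis gives $s<t$ on $E$.

Suppose inductively that $p_n=p_0$ outside $Z$. Then $g_i$ is the unique
cheapest value of $V_i\smallsetminus Z$. Hence $\sigma_n\subseteq R$ and
$p_n\leq\delta$ on $\sigma_n$. By the claim, all violated edges lie in $Z$,
so $p_{n+1}=p_0$ outside $Z$. Thus both parts of
Definition~\ref{d:discard} hold for every $n$. Each step with a violated edge
lifts the price of some value of $Z$ from at most $\delta$ to above $\delta$,
where it remains. There are at most $|Z|<Nt$ such steps, and at any other
step the DRA stops.
\end{proof}

\begin{lemma}\label{l:gap}
Assume \eqref{e:load}. There are $\theta>1$ and $c>0$, depending only on $k$
and $\rho$, such that if $\gamma t^k\leq c$, then
\begin{equation}
\Pr\big[(\exists v\in V)\;\;t\leq s(v)\leq kt\big]\leq N\theta^{-t}.
\end{equation}
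\end{lemma}
\begin{proof}
Choose $\theta>1$ with $\theta^{2k}\rho<\rho_k$, and then $c>0$ with
\begin{equation}\label{e:constants}
kc\leq1-1/\theta\quad\text{and}\quad
\theta^{2k}\big(\rho/\rho_k+2k^{2k}c\big)\leq1.
\end{equation}
Set $M:=kt$ and $z:=1/k$, so that $\rho_k=z(1-z)^{k-1}$. Since
$\gamma\geq1/q$, we have $M/q\leq kc$ and therefore $q-M\geq q/\theta$.

Fix a \emph{root} cell $(i_0,\ell_0)$ with $\ell_0\leq M$. A \emph{pattern}
fills some cells with distinct values, those in row $i$ being taken from
$V_i$. An unfilled cell is \emph{pending} if it is the root, or if it lies in
the same row as the root or a filled cell and at a lower level. We admit only
patterns $F$ with at most $M$ filled or pending cells, and give them the
weight
\begin{equation}
W(F):=(\theta^2/q)^{\#\text{filled}}\,z^{\#\text{pending}}.
\end{equation}
A pattern without pending cells is \emph{complete}. Otherwise, let $(i,\ell)$
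be the lexicographically first pending cell of $F$. To form a
\emph{successor} of $F$, choose an edge $E$ containing an unused value of
$V_i$, put this value in $(i,\ell)$, and put every other unused value of $E$
in some unfilled cell of its row.

\emph{Step 1: The successors of $F$ have total weight at most $W(F)$.}
Call a row \emph{occupied} if it contains a filled or pending cell. We
distinguish two kinds of edges.

Suppose first that $E$ meets no occupied row other than $i$. Filling
$(i,\ell)$ removes one pending cell, and placing another value at level
$\ell'$ creates $\ell'-1$ of them. Summing over the levels and using
\eqref{e:load}, we see that these successors contribute at most $W(F)$ times
\begin{equation}\label{e:kind1}
z^{-1}\sum_{E\colon i\in\var E}(\theta^2/q)^{|E|}(1-z)^{-(|E|-1)}
\leq\theta^{2k}\rho/\rho_k.
\end{equation}

Now suppose that $E$ meets another occupied row. Let $S$ be the set of values
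of $E$ already used in $F$; note that $i\notin\var S$. At most $k$ pending
cells disappear, so the weight is multiplied by at most
$\theta^{2k}k^kq^{-|E\smallsetminus S|}$. All levels are at most $M$, so
there are at most $M^{k-1-|S|}$ placements. For $1\leq j\leq k-1$, there are
at most $M^j$ choices of $S$ with $|S|=j$, and for each of them the sum of
$q^{-|E\smallsetminus S|}$ is at most $\gamma$. If $S=\varnothing$, there are
at most $M$ choices for the other occupied row $i'$, and for each of them
\begin{equation}
\sum_{v\in V_{i'}}\;\sum_{E\ni v,\;i\in\var E}q^{-|E|}\leq\gamma.
\end{equation}
These successors thus contribute at most $W(F)$ times
\begin{equation}\label{e:kind2}
\theta^{2k}k^k\gamma\big((k-1)M^{k-1}+M^k\big)
\leq2\theta^{2k}k^{2k}\gamma t^k.
\end{equation}
By \eqref{e:constants}, the bounds \eqref{e:kind1} and \eqref{e:kind2} add up
to at most $1$. This proves Step~1. Each successor fills a new cell, and the
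empty pattern has weight $z^{\ell_0}$. Hence the complete patterns reachable
from the empty one have total weight at most $z^{\ell_0}$.

\emph{Step 2: A smallest blocked set gives a reachable pattern.}
Suppose that $v=\pi_{i_0}(\ell_0)$ satisfies $t\leq s(v)\leq M$, and let
$Z\ni v$ be blocked of size $s(v)$. Starting from the empty pattern,
repeatedly choose an edge inside $Z$ through the value that $\pi$ holds in
the first pending cell, and put its unused values in their true cells. This
is always possible, because every filled or pending cell holds a value of
$Z$. At the end, the used values form a blocked subset of $Z$ containing $v$.
By minimality, they are all of $Z$. So $\pi$ agrees with a reachable complete
pattern having at least $t$ filled cells.

By Lemma~\ref{l:table}\ref{l:table1}, $\pi$ agrees with a given complete
pattern $F$ having $f\geq t$ filled cells with probability at most
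$(\theta/q)^f\leq\theta^{-t}W(F)$. Every value with $s(v)\leq M$ has level at
most $M$. Summing over patterns and roots, we get the bound
$N\theta^{-t}\sum_{\ell_0\geq1}z^{\ell_0}\leq N\theta^{-t}$.
\end{proof}

\begin{theorem}[Finite convergence for small codegrees]\label{t:arity}
Let $k\geq2$ and $0<\rho<\rho_k$. There is $c=c(k,\rho)>0$ with the following
property. Suppose that all edges have between $2$ and $k$ values, that
\eqref{e:load} holds, and that $\gamma t^k\leq c$. Let $B$ be the standard
relaxation, and let $x_0$ be uniform on $[0,1]^V$. Then the DRA stops within
$Nt$ steps with probability at least $1-10Ne^{-ct}$.
\end{theorem}
\begin{proof}
Take $\theta$ and $c$ from Lemma~\ref{l:gap}, and decrease $c$ so that
$80(k+8)^{k-1}c\leq1$ and $c\leq\min\{1/2,\ln\theta\}$. Since
$\kappa\leq\gamma q$, Proposition~\ref{p:discard} applies. The hypotheses of
Lemma~\ref{l:confine} therefore fail with probability at most
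$9Nte^{-t}+N\theta^{-t}\leq10Ne^{-ct}$.
\end{proof}

\begin{example}[Hypergraph colouring]
Let $G$ be a $k$-uniform hypergraph with $N\geq2$ vertices and maximum degree
$D$, in which two vertices lie in at most one hyperedge. Give each vertex a
list of $q$ colours, and forbid monochromatic hyperedges. The sum in
\eqref{e:load} is at most $Dq^{1-k}$. If this is at most $1$, then $\kappa=1$
and $\gamma=1/q$. So, for a suitable constant $C_k$, the DRA finds a proper
colouring with probability at least $1-1/N$ whenever
\begin{equation}
q\geq\max\big\{(ekD)^{1/(k-1)},\,C_k\log^kN\big\}.
\end{equation}
The first term is the number of colours given by the local lemma.
\end{example}

\section{Modifying the polyhedron}\label{s:graded}

We now remove the assumption on codegrees, and allow the general local lemma
condition, by choosing the numbers $\varepsilon_E$ suitably.

Let $\cC$ be a finite family of \emph{constraints}. Each $C\in\cC$ depends on
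a nonempty set $\var C$ of at most $k$ variables and forbids some partial
assignments of these variables. The family $H$ lists the forbidden partial
assignments, once for each constraint forbidding them. Let $\Pr[C]$ be the
probability that a uniform assignment violates $C$. Let $\Gamma(C)$ be the
set of other constraints sharing a variable with $C$.

Choose $\chi\colon\cC\to\{1,\dots,K\}$ with $\chi(C')\neq\chi(C)$ for all
$C'\in\Gamma(C)$. Any enumeration of $\cC$ will do, and a greedy choice gives
$K\leq1+\max_C|\Gamma(C)|$. The \emph{graded relaxation} is the set $B$ in
\eqref{e:AB} with
\begin{equation}\label{e:graded}
\boxed{\varepsilon_E:=(3k)^{-\chi(C)}\ \text{ for each edge $E$ of $C$;}
\qquad\text{we set }\delta:=(3k)^{-K-1}.}
\end{equation}
Given an assignment $\sigma$, scan the violated constraints in order of
increasing $\chi$, and keep each one that shares no variable with those kept
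before. This gives a maximal family $I(\sigma)$ of violated constraints with
disjoint variable sets. The \emph{parallel Moser--Tardos algorithm} starts
from a uniform assignment. In each round, it resamples the variables of the
constraints in $I(\sigma)$ independently and uniformly. Let $\mathcal R$ be
the number of rounds until it reaches a solution.

\begin{fact}[Moser--Tardos]\label{f:MT}
Let $\beta\in\left[0,1\right[$ and $\mu_C\in\left]0,1\right[$ satisfy
\begin{equation}\label{e:LLL}
(\forall C\in\cC)\quad
\Pr[C]\leq(1-\beta)\,\mu_C\prod_{C'\in\Gamma(C)}(1-\mu_{C'}),
\end{equation}
and set $\Lambda:=\sum_C\mu_C/(1-\mu_C)$. Then
$\Pr[\mathcal R>t]\leq\Lambda\min\{1/t,(1-\beta)^t\}$.
For clauses in independent, possibly biased, Boolean variables, the bound
$\Lambda/t$ remains valid when $\Gamma(C)$ in \eqref{e:LLL} is replaced by
the set of clauses containing the negation of a literal of $C$.
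\end{fact}
\begin{proof}
The expected number of resamplings is at most $\Lambda$ by
\cite[Theorems~1.2 and~6.1]{MT10}, and Markov's inequality gives
$\Lambda/t$. The exponential bound is the last display of
\cite[Section~4]{MT10}.
\end{proof}

The projection onto the graded relaxation computes $I(\sigma)$.

\begin{lemma}\label{l:graded}
In Lemma~\ref{l:step}, let $B$ be the graded relaxation, and suppose that
$p\leq\delta$ on $\sigma$. Then the values of $\sigma$ at the variables of
$I(\sigma)$ receive prices in $\left]\delta,1\right]$, and no other price
changes.
\end{lemma}
\begin{proof}
Each violated constraint has exactly one violated edge. Let $I$ be the family
of these edges for the constraints in $I(\sigma)$; its members are pairwise
disjoint. For $E\in I$ and $v\in E$, set
\begin{equation}\label{e:explicit}
\lambda_E:=\frac{\varepsilon_E+p(E)}{|E|}\quad\text{and}\quad
w(v):=\lambda_E-p(v).
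\end{equation}
Let all other $\lambda_E$ and $w(v)$ be zero. For $E\in I$ we have
$w(E)=\varepsilon_E$, and $\delta\leq\varepsilon_E/(3k)$ gives
\begin{equation}
(\forall v\in E)\quad
w(v)\geq\frac{\varepsilon_E}{k}-\delta\geq\frac{2\varepsilon_E}{3k}>\delta.
\end{equation}
A violated edge $E'\notin I$ shares a value with some $E\in I$ whose
constraint has a smaller $\chi$. Hence
$w(E')\geq2\varepsilon_E/(3k)\geq\varepsilon_{E'}$. So $w$ is feasible and
satisfies \eqref{e:KKT}, and it solves \eqref{e:QP}. The new price on
$E\in I$ is $\lambda_E\leq\varepsilon_E+\delta\leq1$.
\end{proof}

\begin{theorem}[Finite convergence under the local lemma]\label{t:LLL}
Let $B$ and $\delta$ be given by \eqref{e:graded}, let $\eta\in[\delta,1]$,
and suppose that $q\geq8t\eta/\delta$. Let $x_0$ be uniform on
$[1-\eta,1]^V$. Then the following hold:
\begin{enumerate}
\item\label{t:LLL1}
The DRA and the parallel Moser--Tardos algorithm can be coupled so that, with
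probability at least $1-Ne^{-t}-Nt^2/q$, for every $n\leq t$ the assignment
after $n$ rounds is $\sigma_n$. The DRA fails to stop within $t$ steps with
probability at most
\begin{equation}\label{e:transfer}
\Pr[\mathcal R>t]+Ne^{-t}+Nt^2/q.
\end{equation}
\item\label{t:LLL2}
If \eqref{e:LLL} holds with $\beta\in[0,1/2]$, then the DRA stops within $t$
steps with probability at least
\begin{equation}
1-(\Lambda+N)\min\{1/t,(1-\beta)^t\}-Nt^2/q.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:LLL1}: For each $i$, draw an infinite sequence of independent uniform
elements of $V_i$. The Moser--Tardos algorithm takes its successive samples
of variable $i$ from this sequence. Let $\pi_i$ list $V_i$ in order of first
appearance, which is a uniformly random ordering. Independently, draw $q$
uniform numbers in $[0,\eta]$, and assign them in increasing order as the
prices of $\pi_i(1),\dots,\pi_i(q)$. Then $x_0$ has the required
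distribution.

Except with probability $N\binom{t+1}{2}/q\leq Nt^2/q$, the first $t+1$ terms
of each sequence are distinct and thus equal $\pi_i(1),\dots,\pi_i(t+1)$. By
Lemma~\ref{l:table}\ref{l:table2}, all these values are cheap except with
probability $Ne^{-t}$. Assume both events. Induction with
Lemma~\ref{l:graded} shows that after $n\leq t$ steps, the values abandoned
by the Moser--Tardos algorithm have prices in $\left]\delta,1\right]$ and all
other values have their initial prices. Hence its current assignment is the
unique cheapest one, namely $\sigma_n$, and has prices at most $\delta$. If
$\mathcal R\leq t$, then $H[\sigma_t]=\varnothing$ and so $x_{t+1}=x_t$.

\ref{t:LLL2}: Combine \eqref{e:transfer} with Fact~\ref{f:MT} and
$e^{-t}\leq\min\{1/t,(1-\beta)^t\}$.
\end{proof}

\begin{remark}
Replication changes neither \eqref{e:LLL} nor $K$, $\Lambda$ or the
distribution of $\mathcal R$. So the conditions on $q$ can always be met.
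With $\eta=\delta$, any fixed success probability below one requires only
$q=O(Nt^2)$, rounded up to a common multiple of the denominators in
Remark~\ref{r:replicate}. Here $t=O(\Lambda+N)$ in general, and
$t=O(\beta^{-1}\log(\Lambda+N+1))$ if $\beta>0$. The numbers in
\eqref{e:graded} have $O(K\log k)$ bits. The polyhedron has up to $|\cC|q^k$
edge inequalities, but on the event in Theorem~\ref{t:LLL}\ref{t:LLL1} its
projector is given by \eqref{e:explicit}.
\end{remark}

\begin{corollary}[Satisfiability]\label{c:SAT}
Fix $k\geq3$ and set $s:=\lfloor2^{k+1}/(e(k+1))\rfloor$. Consider a formula
in $N$ Boolean variables in which every clause has $k$ distinct variables and
every variable occurs in at most $s$ clauses. Let $\xi\in\left]0,1\right[$.
Then there is an explicit replication with $q=O_k((N/\xi)^3)$ such that the
DRA for the graded relaxation, with $x_0$ uniform on $[0,1]^V$, stops within
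$\lceil3N/\xi\rceil$ steps with probability at least $1-\xi$.
\end{corollary}
\begin{proof}
We use the biased distribution of Gebauer, Szab\'o and Tardos \cite{GST16}.
For a literal $l$, let $d_l$ count the clauses containing its negation, and
set
\begin{equation}
\alpha_l:=\frac12+\frac{s-2d_l}{2sk}\in\left]0,1\right[.
\end{equation}
The numbers $\alpha_l$ of two opposite literals add up to at least $1$. Make
each positive literal $l$ false with probability $\alpha_l$, independently.
Then every literal $l$ is false with probability at most $\alpha_l$. Set
$\mu:=e2^{-k}\leq2/(s(k+1))$. For each clause $C$,
\begin{equation}
\Pr[C]\leq2^{-k}\Big(1+\frac1k\Big)^k
\prod_{l\in C}\Big(1-\frac{2d_l}{s(k+1)}\Big)
\leq\mu\prod_{l\in C}(1-\mu d_l)\leq\mu\prod_{l\in C}(1-\mu)^{d_l}.
\end{equation}
There are at most $Ns/k$ clauses, so the last part of Fact~\ref{f:MT} applies
with $\Lambda\leq Ns\mu/(k(1-\mu))\leq N$.

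We can take $K\leq ks$, so that $1/\delta$ is bounded in terms of $k$. Set
$t:=\lceil3N/\xi\rceil$, and let $q$ be the least multiple of $2sk$ with
$q\geq\max\{8t/\delta,3Nt^2/\xi\}$. Each term of \eqref{e:transfer} is then
at most $\xi/3$.
\end{proof}

\begin{remark}[Sharpness]
By \cite[Theorem~1.1]{GST16}, there are unsatisfiable formulas in which each
variable occurs at most $(1+O(k^{-1/2}))s$ times. By \cite{KST93}, deciding
satisfiability under such a bound is NP-complete. Thus the number of
occurrences in Corollary~\ref{c:SAT} is asymptotically optimal. Unless
$\mathrm{NP}=\mathrm{RP}$, this remains so for every randomized
polynomial-time method, even if it only has to handle satisfiable formulas.
\end{remark}

\section{When the constraints are treated separately}\label{s:product}

Projecting onto the standard relaxation means solving the quadratic program
\eqref{e:QP}. This can be avoided by working with copies of the variables, as
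in \cite{GE08}. Suppose that all edges have at least two values. Partition
$H$ into families $H_1,\dots,H_m$, each consisting of pairwise disjoint
edges, and let $B_j$ be the standard relaxation for $H_j$. In $X^m$, set
\begin{equation}
\boxed{\mathbf A:=\menge{(a,\dots,a)}{a\in A},\qquad
\mathbf B:=\prod_{j=1}^mB_j,\qquad
\mathbf B':=\prod_{j=1}^m\big(B_j\cap\{0,1\}^V\big).}
\end{equation}
Projecting onto $\mathbf A$ amounts to averaging the copies and applying
$P_A$. The other two projectors act on each edge separately.

\begin{theorem}[Finite convergence in the product space]\label{t:product}
Set $\delta:=1/(3km)$, let $x_0$ be uniform on $[1-\delta,1]^V$, and start
the DRA at $(x_0,\dots,x_0)$. Then the following hold:
\begin{enumerate}
\item\label{t:product1}
If $H$ is a graph with maximum degree $\Delta$ and
$q\geq\max\{7\Delta,100t\}$, then the DRA for $(\mathbf A,\mathbf B)$ stops
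within $t$ steps with probability at least $1-2N(8/9)^t$.
\item\label{t:product2}
If $H$ and $t$ are as in Theorem~\ref{t:arity}, then for each of the pairs
$(\mathbf A,\mathbf B)$ and $(\mathbf A,\mathbf B')$ the DRA stops within
$Nt$ steps with probability at least $1-Ne^{-ct}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p^j$ be the price vector in copy $j$, and let $p$ be the mean of the
$p^j$. The selected assignment $\sigma$ is cheapest for $p$, and all values
are cheap. Suppose that all $p^j$ are nonnegative and that $p\leq\delta$ on
$\sigma$. Then $p^j\leq1/(3k)$ on $\sigma$ for every $j$.

For $\mathbf B$, assume inductively that $p^j\in[0,1]^V$. The edges of
$H_j[\sigma]$ are disjoint. So Lemma~\ref{l:step}, with
$\lambda_E=(1+p^j(E))/|E|\in[1/k,1]$, shows that every value of such an edge
receives the price $\lambda_E$ in copy $j$, and that no other price in this
copy changes. Its mean price is then at least $1/(km)>\delta$. Thus the mean
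prices form a fully $\delta$-discarding run.

For $\mathbf B'$, assume inductively that $0\leq p^j<3/2$. In copy $j$, the
reflected point is less than $1/2$ outside $\sigma$ and at least $1$ on
$\sigma$. A nearest point of $B_j\cap\{0,1\}^V$ is therefore obtained from
$\one_\sigma$ by deleting exactly one value from each edge of $H_j[\sigma]$.
The price of that value in copy $j$ increases by $1$ and stays below $3/2$,
and its mean price exceeds $\delta$. Thus the mean prices form a
$\delta$-discarding run.

In both cases, no copy moves when $\sigma$ is a solution. Now
\ref{t:product1} follows from Lemma~\ref{l:stars} and the induction in the
proof of Theorem~\ref{t:binary}, and \ref{t:product2} follows from
Lemmas~\ref{l:confine} and~\ref{l:gap}.
\end{proof}

\section{Open problems}\label{s:open}

The following questions remain.
\begin{itemize}
\item[\bf P1]
What is the least constant that can replace $7$ in Theorem~\ref{t:binary}?
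\item[\bf P2]
Do $O(\log N)$ steps suffice in Theorem~\ref{t:arity}?
\item[\bf P3]
Is there an analogue of Theorem~\ref{t:binary} for the reversed pair $(B,A)$,
or for a diagonal subspace and a finite set?
\item[\bf P4]
Does Theorem~\ref{t:binary} hold for domains of bounded size, without
replication, if ties are broken at random?
\end{itemize}

\end{document}
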